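# ADAPTIVE WAVELET SCHEMES FOR THE SOLUTION SETS OF ANALYTIC VARIATIONAL PROBLEMS WITHOUT WELL-POSEDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal error bounds for adaptive nonlinear solvers assume monotonicity, or else an invertible linearization and a good initial guess. We remove these assumptions for real analytic problems that satisfy a Fredholm and a compactness condition. Our schemes approximate, in Hausdorff distance, the set of all solutions in a given ball, including degenerate solutions and singular continua. Polylogarithmically many evaluations of the residual and the transposed Jacobian, with tolerances of order at least $\eta$, determine this set to within $\eta|\log\eta|^C$. If these evaluations are sparse, and the solutions stay sparse when finitely many data coefficients are changed, this yields the rate of best tree approximation up to logarithms. For local subcritical semilinear problems whose linear part obeys a shift theorem, and for data with $N$-term rate $s$ in a range set by the wavelets and that theorem, accuracy $\epsilon$ costs one linear adaptive solve, that is, $O(\epsilon^{-1/s})$ operations, plus work of lower order. This covers the periodic stationary Navier–Stokes equations in two and three dimensions at every viscosity. All estimates hold below a problem-dependent threshold. We prove that in general no stopping test can detect this threshold, and that analyticity cannot be weakened to $C^\infty$.

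**Key words.** adaptive wavelet methods, degenerate solutions, solution sets, best $N$-term approximation, optimal complexity, resolution of singularities, Navier–Stokes equations

**AMS subject classifications.** 65J15, 65N15, 65T60, 65Y20, 41A46, 32S45, 35Q30

## 1. Introduction.

**1.1. Background and objectives.** Adaptive wavelet methods are measured against best $N$-term approximation. If $N$ wavelets can approximate a solution with an error of order $N^{-s}$, an optimal scheme should reach accuracy $\epsilon$ in $O(\epsilon^{-1/s})$ operations. Cohen, Dahmen, and DeVore constructed such schemes for linear problems in [9, 10] and, with the active indices confined to trees, for nonlinear problems in [11].

Their construction begins with *well-posedness*: the derivative at the solution must be an isomorphism. Unless the problem is monotone, a good initial guess is needed as well. Later optimality results keep hypotheses of this kind, both for wavelets [22] and for finite elements; see [5, 6] for strongly monotone problems and [7] for nonsingular solutions.

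These hypotheses exclude folds, bifurcations, and continuous families of solutions, and usually they cannot be checked in advance. Without them the residual no longer measures the error. The scalar equation $a^\kappa=0$ shows that a residual of size $\eta$ is compatible with an error $\eta^{1/\kappa}$, so the rate $s$ appears to drop to $s/\kappa$. The equation $a^2+\eta=0$ shows that an arbitrarily small discretization error can destroy a solution altogether.

Our objective is to show that, for analytic problems, these losses can be avoided asymptotically. The following statement summarizes Theorems 5.2 and 6.3.

META-THEOREM. *Suppose that the problem is real analytic, that its linearizations at solutions are Fredholm of index zero, and that bounded sequences with residuals tending to zero have convergent subsequences. Let $\mathcal S$ be the set of all solutions in a prescribed ball. The following holds for all sufficiently small $\eta$ and $\epsilon$.*

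(a) *The set $\mathcal S$ can be computed to within $\eta|\log\eta|^C$ in Hausdorff distance from $|\log\eta|^C$ evaluations of the residual and the transposed Jacobian, with tolerances of order at least $\eta$.*

(b) *If these evaluations are $s$-sparse, and the solutions retain the tree approximation rate $s$ when finitely many data coefficients are changed, then the cost is at most $\eta^{-1/s}|\log\eta|^C$.*

(c) *For the subcritical semilinear problems of section 6, whose linear part obeys a shift theorem, and for data with unconstrained $N$-term rate $s$ in the admissible range, $\mathcal S$ can be computed to within $\epsilon$ in $O(\epsilon^{-1/s})$ operations. Apart from terms of lower order, the cost is that of one linear solve.*

The schemes receive no initial guess and no information on the number, multiplicity, or dimension of the solutions. We know of no published result of this type.

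Three reservations should be stated at once. First, the threshold for $\eta$ and $\epsilon$ depends on the problem, and no stopping test is provided; section 7 shows that this is unavoidable. Second, where [11] needs only the sparsity of one solution, parts (b) and (c) need a regularity property of the equation. Third, the schemes contain an exhaustive search whose cost is asymptotically negligible but may be enormous. They settle a question of complexity and are not proposed for implementation as they stand.

**1.2. The basic strategy.** We proceed in four steps:

- (s1) reduce the problem to the zero set of an analytic function $\phi$ of finitely many variables, whose values come from well-posed auxiliary problems;
- (s2) parametrize this zero set by finitely many *formulas* in $\phi$ that use only stable operations and rational constants;
- (s3) identify suitable formulas by tests that give the right answer from some stage on;
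- (s4) sample $\phi$ adaptively and evaluate the formulas.

In (s2) it is essential that no real constants occur, since determining them would be as ill-conditioned as the original problem. For $\phi(a)=(a-a_0)^2$, for example, a suitable formula is "the root of $\phi'$ in a given rational interval." Its value responds linearly to perturbations of $\phi$, even to those that remove the zero.

Each step has antecedents. Step (s1) is a Lyapunov–Schmidt reduction; Foias and Temam [14] used such a reduction to study steady flows. Discretizations near simple limit and bifurcation points were analyzed in [4], and residual bounds with fractional exponents are used in [24]. That a singular solution of *known* type can be recovered stably from an extended system is classical [1, 19], and deflation constructs such systems for polynomial equations [17, 20].

The geometric statement behind (s2), Theorem 3.3, is a variant of Miller's parametrization theorem [21, Theorem 0.2]. His work concerns decidability relative to an oracle for exact vanishing. We derive the form we need from the resolution theorem of Bierstone and Milman [3] and an argument modeled on Wilkie's [23]. Step (s3) is an identification in the limit in the sense of Gold [16]. Step (s4) uses the routines of [10, 11, 12]. That the nonlinear work can be of lower order is familiar, for nonsingular solutions, from two-grid methods [25].

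Our contribution is the recovery of an arbitrary analytic zero set from inexact values with almost no loss of accuracy, together with the resulting complexity theorems and lower bounds.

**1.3. Organization of material.** Section 2 fixes the setting. Sections 3 and 4 treat (s2) and (s3) and do not involve wavelets. Section 5 deals with general problems, and section 6 with semilinear problems and examples. Section 7 contains the lower bounds.

## 2. The setting.

**2.1. The problem format.** Let $\mathcal H$ and $\mathcal V$ be real Hilbert spaces of functions of $d$ variables, and let $F:\mathcal H\to\mathcal V'$ and $f\in\mathcal V'$. We seek $u\in\mathcal H$ with $\langle v,F(u)-f\rangle=0$ for all $v\in\mathcal V$.

Both spaces carry wavelet Riesz bases, indexed by a set $\mathcal J$, with the locality and tree structure described in [11, sections 2.2 and 6.1]. We write $|\lambda|\ge0$ for the level of $\lambda\in\mathcal J$ and $S_\lambda$ for the support of the wavelet $\psi_\lambda$. The number of indices of level at most $l$ is comparable to $2^{dl}$, and $\mathbf P_l$ denotes restriction to these indices.

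In wavelet coordinates the problem reads $\mathbf F(\mathbf u)=\mathbf f$ in $\ell_2=\ell_2(\mathcal J)$. The norm $\|\cdot\|$ of $\ell_2$ is equivalent to that of $\mathcal H$. Given $R>0$, we wish to compute
$$
\mathcal S:=\{\mathbf u\in\ell_2:\ \mathbf F(\mathbf u)=\mathbf f,\ \|\mathbf u-\mathbf u_0\|\le R\}. \tag{2.1}
$$
The center $\mathbf u_0$ is $\mathbf 0$ in section 5 and the solution of the linear part in sections 6 and 7. When an a priori bound is known, $R$ can be chosen so that $\mathcal S$ contains every solution. In place of well-posedness we assume the following.

- A1. $\mathbf F:\ell_2\to\ell_2$ is real analytic.
- A2. $D\mathbf F(\mathbf u)$ is Fredholm of index zero for every $\mathbf u\in\mathcal S$.
- A3. Every sequence with $\|\mathbf v_k-\mathbf u_0\|\le R$ and $\mathbf F(\mathbf v_k)\to\mathbf f$ has a convergent subsequence.

*Remark* 2.1. These are typical consequences of ellipticity. Consider, for example, $F(u)=a(u,\nabla u):D^2u+b(u,\nabla u)$ on the torus, with polynomials $a,b$ and with $a$ positive definite. For $t>d/2+2$ this is a bounded polynomial map from $H^t$ to the algebra $H^{t-2}$. Its derivative is a scalar elliptic operator plus a compact one, which gives A2. Along a subsequence of any bounded sequence the coefficients converge in $H^{t-2}$, and the elliptic estimate for the limiting coefficients gives A3.

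Bifurcation diagrams also fit this format. A parameter is an additional unknown with the additional equation $0=0$.

**2.2. Sparsity, cost, and output.** Let $\sigma_N(\mathbf v)$ be the error of best $N$-term approximation in $\ell_2$. The class $\mathcal A^s$ is defined by
$$
\|\mathbf v\|_{\mathcal A^s}:=\sup_{N\ge0}\,(N+1)^s\sigma_N(\mathbf v)<\infty .
$$
If the $N$ terms must form a tree, we obtain $\mathcal A^s_{\rm tree}$. We write $\mathcal T(\mathbf v)$ for the smallest tree containing $\operatorname{supp}\mathbf v$.

We use the coarsening routine of [11, Propositions 6.2 and 6.3], which comes with a constant $C^*\ge1$. If $\|\mathbf v-\mathbf w\|\le\eta$, then **TCOARSE**$[2C^*\eta,\mathbf w]$ returns, in $O(\#\mathcal T(\mathbf w))$ operations, a vector $\bar{\mathbf w}$ with
$$
\|\mathbf v-\bar{\mathbf w}\|\le(1+2C^*)\eta,\quad 
\|\bar{\mathbf w}\|_{\mathcal A^s_{\rm tree}}\lesssim\|\mathbf v\|_{\mathcal A^s_{\rm tree}},\quad 
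\#\mathcal T(\bar{\mathbf w})\lesssim(\|\mathbf v\|_{\mathcal A^s_{\rm tree}}/\eta)^{1/s}. \tag{2.2}
$$

Real arithmetic, comparisons, elementary functions, and index operations have unit cost.

Since $\mathcal S$ may be infinite, the output will be a *polynomial set*: a finite union of images of boxes under $\ell_2$-valued polynomials. Each polynomial is stored through its finitely supported values at interpolation nodes, and work counts include writing these values. Errors are measured in the Hausdorff distance $d_H$, which is zero if both sets are empty and infinite if exactly one is.

Our schemes have a stage parameter $j\ge2$. A quantity is called *negligible* if, for some $C$, it is bounded by $j^C2^{-j}$ for all large $j$. Unless stated otherwise, constants may depend on the problem but not on $j$.

## 3. Stable parametrization of analytic zero sets.

In this section and the next, $\phi:\mathbb R^n\to\mathbb R$ is real analytic and $\mathbb Z^n$-periodic. We denote by $Z$ its zero set in $\mathbb T^n=\mathbb R^n/\mathbb Z^n$.

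**3.1. Formulas.** A *box* is a product of $m\ge0$ nondegenerate compact intervals with rational endpoints. For $m=0$ it is a point, which is its own interior.

A *formula* is a finite expression generated by the four rules below, and each formula carries a box. It is *admissible* if its constituents are admissible and the side condition of its rule holds. An admissible formula has a *value*, a function analytic near its box, which we denote by the same letter.

- (T1) A polynomial with rational coefficients is an admissible formula on any box. So is the symbol $\phi$ on any box in $\mathbb R^n$.
- (T2) *Composition.* From $h_1,\dots,h_k$ on $B$ and $g$ on $B'\subset\mathbb R^k$, $k\ge0$, form $g\circ h$ on $B$. The side condition is $h(B)\subset\operatorname{int}B'$.
- (T3) *Divided difference.* From $g$ on $B\times I$, with $I$ an interval, form on $B\times I\times I$
$$
\delta g(x,y,z):=\int_0^1\partial_yg(x,z+t(y-z))\,dt .
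$$
- (T4) *Root.* From $g$ on $B\times[a,b]$ form, on $B$, the solution $y(x)\in(a,b)$ of $g(x,y)=0$. The side conditions are $\partial_yg>0$ on $B\times[a,b]$ and $g(\cdot,a)<0<g(\cdot,b)$ on $B$.

A *patch* is an $n$-tuple $\Gamma$ of formulas on a common box. It is *exact* if its components are admissible and $\phi\circ\Gamma=0$ on that box. Patches are finite strings of symbols. We fix an effective enumeration $\Gamma^1,\Gamma^2,\dots$ of all of them, which depends only on $n$.

For $x\in\mathbb R^m$, let $\mathcal G_x$ be the set of germs at $x$ of admissible formulas whose box contains $x$ in its interior. The point $x$ need not be rational. For vector-valued germs, membership is meant componentwise.

LEMMA 3.1. *The sets $\mathcal G_x$ have the following properties.*

(i) *If $h\in\mathcal G_x$ and $g\in\mathcal G_{h(x)}$, then $g\circ h\in\mathcal G_x$. In particular, $\mathcal G_x$ is a $\mathbb Q$-algebra.*

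(ii) *If $g\in\mathcal G_{(x,y)}$, then $\delta g\in\mathcal G_{(x,y,y)}$. Each $\mathcal G_x$ is closed under partial differentiation.*

(iii) *Let $g=(g_1,\dots,g_r)\in\mathcal G_{(x,y)}$, with $y\in\mathbb R^r$, vanish at $(x,y)$, and let $\partial_yg(x,y)$ be invertible. Then the implicit function defined by $g=0$ belongs to $\mathcal G_x$.*

*Proof.* Composition with coordinate functions allows us to shrink boxes, permute variables, and add dummy variables. On a sufficiently small box around $x$ the side condition of (T2) holds, which gives (i). Assertion (ii) follows from (T3) and the identity $\partial_yg(x,y)=\delta g(x,y,y)$.

For (iii) with $r=1$, change the sign of $g$ if necessary and choose a small box $B\times[a,b]$ around $(x,y)$ on which $\partial_yg>0$. After shrinking $B$, rule (T4) applies. For $r>1$, solve one equation for an unknown with nonzero partial derivative and substitute into the others. The Jacobian of the remaining system is an invertible Schur complement, so induction applies. ∎

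**3.2. Removing real constants.** The next lemma lets us replace any real vector by a family, given by formulas, along which all relations satisfied by that vector persist.

LEMMA 3.2. *For every $c\in\mathbb R^k$ there are a point $c'\in\mathbb R^{k'}$ and a germ $\mu\in\mathcal G_{c'}$, with $\mu(c')=c$, such that $g\circ\mu=0$ for all $g\in\mathcal G_c$ with $g(c)=0$.*

*Proof.* Let $\mathcal I:=\{g\in\mathcal G_c:g(c)=0\}$. Choose $g_1,\dots,g_r\in\mathcal I$ whose gradients at $c$ form a basis of the span of $\{\nabla g(c):g\in\mathcal I\}$. After permuting variables, write $z=(z',z'')$ and $c=(c',c'')$ with $z''\in\mathbb R^r$ and $\partial_{z''}(g_1,\dots,g_r)(c)$ invertible. Let $z''=\omega(z')$ be the implicit function, and put $\mu(z'):=(z',\omega(z'))$. By Lemma 3.1(iii), $\mu\in\mathcal G_{c'}$.

Suppose that $h\in\mathcal G_{c'}$ vanishes at $c'$. Viewed as a function of $z$, it belongs to $\mathcal I$. Its gradient $(\nabla h(c'),0)$ is therefore a linear combination of the $\nabla g_i(c)$. The $z''$-component shows that this combination is trivial, so $\nabla h(c')=0$.

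The partial derivatives of $h$ thus again belong to $\mathcal G_{c'}$ and vanish at $c'$. By induction all derivatives of $h$ vanish there, and analyticity gives $h=0$. Now take $h=g\circ\mu$. ∎

**3.3. Finitely many patches suffice.** We recall the resolution theorem [3, section 3 and Theorem 5.9]. Suppose that an $\mathbb R$-algebra $\mathcal C(U)$ of analytic functions is given for every open set $U$ in every $\mathbb R^m$. Suppose that these algebras contain the polynomials and are closed under

- composition and differentiation;
- local inversion of maps with invertible Jacobian;
- division by $x_i-a$ of functions that vanish on $\{x_i=a\}$.

Let $0\ne\phi\in\mathcal C(\mathbb R^n)$, and let $K\subset\mathbb R^n$ be compact. Then there are a neighborhood $W$ of $K$, a $\mathcal C$-manifold $M$, and a proper surjective $\mathcal C$-map $\pi:M\to W$, composed of finitely many blowings-up, with the following property. Near each point of $M$, in suitable $\mathcal C$-coordinates, $\phi\circ\pi$ is a monomial times a nonvanishing function.

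THEOREM 3.3. *The set $Z$ is the union of the images in $\mathbb T^n$ of finitely many exact patches.*

*Proof.* If $\phi\equiv0$, take the identity on $[0,1]^n$. Otherwise, let $\mathcal C(U)$ consist of the functions that near each $x_0\in U$ have the form $x\mapsto g(x,c)$, for some real vector $c$ and some $g\in\mathcal G_{(x_0,c)}$.

Concatenating the vectors $c$ and using Lemma 3.1(i) and (ii), we see that these are $\mathbb R$-algebras that contain the polynomials and are closed under composition and differentiation. Local inverses are obtained by applying Lemma 3.1(iii) to $g(x,z)-y=0$. Near a point of the hyperplane $\{x_i=a\}$, division by $x_i-a$ is a divided difference, with $a$ as a further constant. Elsewhere it is multiplication by the implicit function of $y(x_i-a)-1=0$. Since $\phi\in\mathcal C(\mathbb R^n)$, the resolution theorem applies with $K=[0,1]^n$.

Let $p$ belong to the compact set $E:=\pi^{-1}(K\cap\{\phi=0\})$. In suitable $\mathcal C$-coordinates centered at $p$, the zero set of $\phi\circ\pi$ is locally a union of coordinate hyperplanes. The restriction of $\pi$ to one of them has the form $y\mapsto\gamma(y,c)$ with $\gamma\in\mathcal G_{(0,c)}$. Thus $H:=\phi\circ\gamma\in\mathcal G_{(0,c)}$ satisfies $H(y,c)=0$ for all small $y$.

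Take $\mu$ from Lemma 3.2. For every multi-index $\beta$, the germ $z\mapsto\partial_y^\beta H(0,z)$ lies in $\mathcal G_c$ and vanishes at $c$. Its composition with $\mu$ is therefore zero. Hence the Taylor series of $H(y,\mu(z'))$ at $(0,c')$ vanishes, and
$$
\Gamma(y,z'):=\gamma(y,\mu(z'))
$$
is an exact patch on a small box around $(0,c')$. Its image contains $\gamma(y,c)=\Gamma(y,c')$ for all small $y$.

So at most $n$ exact patches cover the image under $\pi$ of a neighborhood of $p$ in $E$. Compactness of $E$ and surjectivity of $\pi$ complete the proof. ∎

## 4. Recovering a zero set from inexact values.

In addition to $\phi$, let $\mathbf V:\mathbb T^n\to\ell_2$ be real analytic. Suppose that at stage $j$ we can request *samples* $\tilde\phi(x)$ and $\tilde{\mathbf V}(x)$ whose errors are negligible, uniformly in $x$. We wish to compute $\mathbf V(Z)$.

**4.1. Evaluating and testing formulas.** At stage $j$, the *nodes* of a box $B$ are the tensor product Chebyshev points for degree $j^2$ in each variable. Every point of $B$ lies within $O(j^{-2})$ of a node.

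We use three classical facts. Interpolation at the nodes reproduces a function analytic near $B$ up to $O(e^{-cj^2})$ in $C^1(B)$. The Lebesgue constant is at most $j^C$. By Markov's inequality, differentiation increases the maximum norm of an interpolation polynomial by at most a factor $j^C$. The same facts hold for $\ell_2$-valued functions, as one sees by testing with unit vectors. They imply:

(I) *If the nodal values of a function analytic near $B$ are given with negligible errors, then their interpolant has negligible error in $C^1(B)$.*

To every formula $g$, admissible or not, we recursively assign a polynomial $g_j$ by interpolating the following nodal values.

- In (T1), use exact values of the polynomial, or samples of $\phi$.
- In (T2) and (T3), use the values of $g_j\circ h_j$ and of $\delta(g_j)$, respectively.
- In (T4), perform $j$ bisection steps for $g_j(x,\cdot)$ on $[a,b]$, keeping the left half whenever the value at the midpoint is positive and the right half otherwise. Use the final midpoint.

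For a fixed formula this takes at most $j^C$ samples and operations.

Each side condition in (T2) and (T4) requires that finitely many functions $e$ be positive on a box. These functions are the signed distances of the $h_i$ from the faces of $B'$, and $\partial_yg$, $-g(\cdot,a)$, $g(\cdot,b)$. Let $e_j$ arise from $e$ by replacing the constituents with their polynomials. We *accept* a patch $\Gamma$ at stage $j$ if
$$
e_j\ge1/j \quad\text{and}\quad |\tilde\phi\circ\Gamma_j|\le1/j \tag{4.1}
$$
at all nodes of the respective boxes. Here $e$ runs through the side conditions of all subformulas of $\Gamma$.

LEMMA 4.1. *If $g$ is an admissible formula on $B$, then $\|g-g_j\|_{C^1(B)}$ is negligible. An exact patch is accepted for all large $j$, and any other patch is rejected for all large $j$.*

*Proof.* We prove the first assertion by induction on the formula. By (I), it suffices to examine the nodal values. Case (T1) is clear. In (T2) we have $h_j(B)\subset B'$ for large $j$, so
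$$
|g_j\circ h_j-g\circ h|\le\|g_j-g\|_{C(B')}+C\|h_j-h\|_{C(B)} .
$$
In (T3), $|\delta(g_j)-\delta g|\le\|g_j-g\|_{C^1}$. In (T4), for large $j$ we have $g_j(x,a)<0<g_j(x,b)$ for all $x\in B$. Bisection therefore ends within $2^{-j}(b-a)$ of a zero of $g_j(x,\cdot)$. That zero is within $\|g_j-g\|_\infty/\min\partial_yg$ of $y(x)$.

It follows that an exact patch satisfies (4.1) for large $j$. If a patch is admissible but not exact, then $|\phi\circ\Gamma|$ is bounded below on an open subset of its box, and the second test eventually fails.

If a patch is not admissible, consider a minimal inadmissible subformula. Its constituents are admissible, and one of its functions $e$ is nonpositive somewhere. At a nearest node we then have $e_j\le Cj^{-2}$, so the first test eventually fails. ∎

**4.2. The selection of patches.** No finite amount of inexact information tells us that a patch is exact. We therefore use as few patches as possible, so that only finitely many are ever examined.

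**ZEROS** $[j]\to\Sigma_j$

(i) Compute $E_j:=\{x\in j^{-2}\mathbb Z^n\cap[0,1]^n:\ |\tilde\phi(x)|\le1/j\}$.

(ii) For $k=0,1,\dots,j$, let $Y_{j,k}$ consist of the points $\Gamma^i_j(y)$, where $i\le k$, the patch $\Gamma^i$ is accepted, and $y$ is a node of its box. Stop at the first $k$ for which every point of $E_j$ lies within $1/\log j$ of $Y_{j,k}$ in $\mathbb T^n$, or else at $k=j$.

(iii) For each accepted $\Gamma^i$ with $i\le k$, interpolate the nodal values $\tilde{\mathbf V}(\Gamma^i_j(y))$. Return the polynomial set $\Sigma_j$ defined by these interpolants.

THEOREM 4.2. *There is a constant $C$ such that, for all large $j$, the scheme **ZEROS**$[j]$ uses at most $j^C$ samples and $j^C$ further operations, and*
$$
d_H(\Sigma_j,\mathbf V(Z))\le j^C2^{-j}. \tag{4.2}
$$

*Proof.* If $Z$ is empty, then so is $E_j$ for large $j$, and the scheme stops at $k=0$ with empty output. Assume that $Z\neq\emptyset$.

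Let $Z_k$ be the union of the images of the exact patches among $\Gamma^1,\dots,\Gamma^k$. By Theorem 3.3 there is a least $k^*$ with $Z_{k^*}=Z$. We apply Lemma 4.1 to the first $k^*$ patches. For large $j$, precisely the exact ones among them are accepted, and
$$
d_H(Y_{j,k},Z_k)\lesssim j^{-2},\qquad k\le k^* .
$$

Since $\phi$ is Lipschitz, every point of $Z$ lies within $O(j^{-2})$ of $E_j$. Conversely, $|\phi|\le2/j$ on $E_j$. Łojasiewicz's inequality [2] states that $\operatorname{dist}(x,Z)\lesssim|\phi(x)|^\beta$ on $\mathbb T^n$ for some $\beta\in(0,1]$. Hence
$$
d_H(E_j,Z)\lesssim j^{-\beta}=o(1/\log j).
$$
The test in step (ii) therefore succeeds at $k^*$ for large $j$. For each $k<k^*$, the compact set $Z_k$ misses a point of $Z$, so the test eventually fails.

Thus, from some stage on, the scheme examines exactly $k^*$ patches and retains a fixed family of exact patches that covers $Z$. This gives the work bound. For each retained patch $\Gamma$, the map $\mathbf V\circ\Gamma$ is analytic. Since $\mathbf V$ is Lipschitz, the values used in step (iii) differ negligibly from its nodal values. Now (I) yields (4.2). ∎

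The Łojasiewicz exponent thus influences only the stage at which the selection settles. It does not enter the rate. We shall use the result in the following form.

COROLLARY 4.3. *Let $\mathbf v(\xi)\in\ell_2$ and $\Phi(\xi)\in\mathbb R^m$ be real analytic on $\{\xi\in\mathbb R^m:|\xi|<2\rho\}$. Suppose that they can be sampled on $|\xi|\le\rho$ with uniformly negligible errors. Then, for large $j$, at most $j^C$ samples yield a polynomial set at negligible Hausdorff distance from*
$$
\{\mathbf v(\xi):\ |\xi|\le\rho,\ \Phi(\xi)=0,\ \|\mathbf v(\xi)\|\le R\}. \tag{4.3}
$$
*Besides the norms of the samples, this requires at most $j^C$ operations.*

*Proof.* Put $\xi_i(x):=\rho\cos(2\pi x_i)\prod_{l<i}\sin(2\pi x_l)$ for $1\le i\le m$. This maps $\mathbb T^m$ onto the closed ball of radius $\rho$. Apply Theorem 4.2 with $n=m+1$, $\mathbf V(x)=\mathbf v(\xi(x))$, and
$$
\phi(x)=|\Phi(\xi(x))|^2+\big(\|\mathbf V(x)\|^2-R^2\cos^2(2\pi x_n)\big)^2 .
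$$
Then $\mathbf V(Z)$ is the set (4.3). ∎

## 5. The general nonlinear case.

Let A1–A3 hold with $\mathbf u_0=\mathbf 0$. We assume the two routines that also drive the locally convergent scheme of [11]. Their inputs and outputs are finitely supported.

**RES** $[\eta,\mathbf v]$ *approximates $\mathbf F(\mathbf v)-\mathbf f$ to within $\eta$.*

**ADJ** $[\eta,\mathbf z,\mathbf v]$ *approximates $D\mathbf F(\mathbf z)^T\mathbf v$ to within $\eta$. An upper bound for $\|D\mathbf F(\mathbf z)\|$ is also available.*

**5.1. Charts.** A *chart* consists of

- a finitely supported rational vector $\mathbf z$;
- a nonempty finite set $\Lambda\subset\mathcal J$ and a rational matrix $\mathbf K$ supported on $\Lambda\times\Lambda$;
- positive rational numbers $r,\rho,\alpha$, and $q<1$.

For $\xi\in\mathbb R^\Lambda\subset\ell_2$ we set
$$
T_\xi(\mathbf v):=\mathbf v-\mathbf B\big(\mathbf F(\mathbf v)-\mathbf f+\mathbf K(\mathbf v-\mathbf z)-\xi\big),\qquad \mathbf B:=\alpha(D\mathbf F(\mathbf z)+\mathbf K)^T .
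$$
This is the iteration [11, (3.24)] with a correction of finite rank. Let $\mathcal B(\mathbf z,r)$ denote a closed ball. The *core* of the chart is the closed ball about $\mathbf z$ of radius $\min\{r,\rho/(1+|\mathbf K|)\}$, where $|\mathbf K|$ is the Frobenius norm.

An *atlas* is a finite list of charts together with a rational $\tau>0$. It is *valid* if every chart satisfies

- (V1) $\|T_0(\mathbf v)-T_0(\mathbf w)\|\le q\|\mathbf v-\mathbf w\|$ for $\mathbf v,\mathbf w\in\mathcal B(\mathbf z,3r)$;
- (V2) $\|T_\xi(\mathbf z)-\mathbf z\|\le(1-q)r$ for $|\xi|\le2\rho$;
- (V3) $\|\mathbf B\mathbf y\|\ge\rho\|\mathbf y\|$ for all $\mathbf y$;

and if, in addition,

- (V4) every $\mathbf v$ with $\|\mathbf v\|\le R$ and $\|\mathbf F(\mathbf v)-\mathbf f\|<\tau$ lies in a core.

LEMMA 5.1. *A valid atlas exists. Moreover, there is a procedure that proposes an atlas after $j$ operations, and proposes the same valid atlas for all large $j$.*

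*Proof.* Let $\mathbf u\in\mathcal S$. By A2, adding a suitable operator of finite rank makes $D\mathbf F(\mathbf u)$ invertible. That operator is a norm limit of finitely supported rational matrices, so $\mathbf L:=D\mathbf F(\mathbf u)+\mathbf K$ is invertible for one such matrix $\mathbf K$. Choose $\alpha$ and $q$ with $\|\mathbf I-\alpha\mathbf L^T\mathbf L\|<q<1$.

By continuity of $D\mathbf F$, there is an $r$ such that (V1) holds, and $\mathbf B$ is uniformly bounded above and below, for all $\mathbf z\in\mathcal B(\mathbf u,r)$. Now take first $\rho$ small and then $\mathbf z$ close to $\mathbf u$. This gives (V2) and (V3) and places $\mathbf u$ in the interior of the core.

By A3, the set $\mathcal S$ is compact, so finitely many of these interiors cover it. If (V4) failed for every $\tau$, then A3 would produce a point of $\mathcal S$ outside all of them. Hence a valid atlas exists.

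Each of (V1)–(V4) says that a continuous function is nonpositive on a set in which finitely supported rational points are dense. For (V4) this function is
$$
\min\{\tau-\|\mathbf F(\mathbf v)-\mathbf f\|,\ \operatorname{dist}(\mathbf v,\text{union of the cores})\}.
$$
At such points all these functions can be evaluated to any accuracy with **RES** and **ADJ**.

Given an atlas, run through all combinations of a condition, a rational point, and an integer $k\ge1$. Evaluate to accuracy $1/k$, and discard the atlas if the computed value exceeds $1/k$. An atlas is eventually discarded if and only if it is invalid. Examine all atlases in turn, and interrupt this search after $j$ operations, counting those inside the subroutines. For large $j$, the atlas under examination is the first valid one. ∎

Consider a chart of a valid atlas. By (V1) and (V2), $T_\xi$ has a unique fixed point $\mathbf v(\xi)$ in $\mathcal B(\mathbf z,r)$. By the analytic implicit function theorem, $\mathbf v(\xi)$ is analytic for $|\xi|<2\rho$. By (V3),
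$$
\mathbf F(\mathbf v(\xi))-\mathbf f=\xi-\mathbf K(\mathbf v(\xi)-\mathbf z)=:\Phi(\xi)\in\mathbb R^\Lambda . \tag{5.1}
$$
A solution $\mathbf u$ in the core equals $\mathbf v(\xi)$ for $\xi=\mathbf K(\mathbf u-\mathbf z)$, and then $|\xi|\le\rho$. In view of (V4), *the set $\mathcal S$ is the union over all charts of the sets* (4.3).

**5.2. The scheme and its complexity.** We sample $\mathbf v(\xi)$ by a perturbed iteration with coarsening, as in [11]. Let $\beta:=1/(2+4C^*)$, and fix $k$ with $q^k\le\beta/2$. Starting from an approximation with error at most $e\le r$, one *round* does the following:

- apply $T_\xi$ successively $k$ times, each time with an error of at most $(1-q)\beta e/2$;
- apply **TCOARSE** with tolerance $2C^*\beta e$.

After $i$ steps the error is at most $q^ie+\beta e/2\le2r$, so the iterates stay in $\mathcal B(\mathbf z,3r)$. After $k$ steps it is at most $\beta e$, and by (2.2) the round ends with an error of at most $e/2$.

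**SOLVESET** $[j]\to\mathcal S_j$

(i) Obtain an atlas from $j$ operations of the procedure in Lemma 5.1.

(ii) For each chart apply Corollary 4.3. Sample $\mathbf v(\xi)$ by $j$ rounds, starting from $\mathbf z$ with $e=r$, and sample $\Phi(\xi)$ through (5.1).

(iii) Return the union $\mathcal S_j$ of the resulting polynomial sets.

The work estimate needs two further assumptions. The first corresponds to the key requirement in [11, section 6.3]. The second is a regularity property of the equation.

- S1. **RES** and, for each fixed $\mathbf z$, **ADJ** are *$s$-sparse*. This means that, for $\mathbf v$ in a bounded subset of $\mathcal A^s_{\rm tree}$ and $\eta\le1$, the outputs are bounded in $\mathcal A^s_{\rm tree}$, are supported on trees of size $O(\eta^{-1/s})$, and cost $O(\eta^{-1/s}+\#\mathcal T(\mathbf v))$ operations.
- S2. For every finite $\Lambda$ and every $M$, the vectors $\mathbf v$ with $\operatorname{supp}(\mathbf F(\mathbf v)-\mathbf f)\subset\Lambda$ and $\|\mathbf v\|+\|\mathbf F(\mathbf v)\|\le M$ form a bounded subset of $\mathcal A^s_{\rm tree}$.

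THEOREM 5.2. *Assume* A1–A3. *There are constants $c,C>0$ such that, for all large $j$,*
$$
d_H(\mathcal S_j,\mathcal S)\le j^C2^{-j},
$$
*and **SOLVESET**$[j]$ calls **RES** and **ADJ** at most $j^C$ times, with tolerances at least $c2^{-j}$. If* S1 *and* S2 *also hold, then it needs at most $j^C2^{j/s}$ operations.*

*Proof.* For large $j$ the atlas is fixed and valid. Each sample has error $O(2^{-j})$ and takes $O(j)$ calls with tolerances $\gtrsim2^{-j}$. Step (i) involves finitely many atlases and tolerances $\gtrsim1/j$. The first assertions now follow from Corollary 4.3.

By (5.1) and S2, the vectors $\mathbf v(\xi)$, $|\xi|\le\rho$, are bounded in $\mathcal A^s_{\rm tree}$. By (2.2), the input of a round with error bound $e$ is therefore bounded in $\mathcal A^s_{\rm tree}$ and supported on a tree of size $O(e^{-1/s})$. A round has a fixed number of steps, so by S1 it costs $O(e^{-1/s})$. Summing over the rounds gives $O(2^{j/s})$ operations per sample, uniformly in $\xi$. ∎

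With $\eta=2^{-j}$, this proves parts (a) and (b) of the Meta-Theorem.

## 6. Optimal complexity in the semilinear case.

We now consider
$$
\mathbf A\mathbf u+\mathbf G(\mathbf u)=\mathbf f,\qquad \mathbf u_0:=\mathbf A^{-1}\mathbf f, \tag{6.1}
$$
with a subcritical nonlinearity. Such a nonlinearity depends on its argument only through a weaker norm. This makes the samples cheaper by a power of the tolerance, which absorbs all logarithms.

**6.1. Assumptions and known routines.** Fix $\bar s,\theta>0$, and let $\mathbf D:=\operatorname{diag}(2^{\theta|\lambda|})$. The constants in (L) and (N) are assumed to be known.

(L) The matrix $\mathbf A$ is boundedly invertible on $\ell_2$. It is $s^*$-compressible in the sense of [11, section 5.2] for some $s^*>\bar s$, and its entries have unit cost. Moreover, $\mathbf A^{-1}$ is bounded on $\mathcal A^{\bar s}$, and $\mathbf D^{-1}\mathbf A^{-1}\mathbf D$ is bounded on $\ell_2$.

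(N) We have $\mathbf G(\mathbf v)=\mathbf D^{-1}\hat{\mathbf G}(\mathbf D^{-1}\mathbf v)$. Here $\hat{\mathbf G}$ is a finite sum of real analytic maps $\mathbf H:\ell_2\to\ell_2$ that vanish at $\mathbf 0$ and are Lipschitz on bounded sets. Each of them satisfies, for some $\gamma>d\bar s+d/2$ and all finitely supported $\mathbf x$,
$$
|\mathbf H(\mathbf x)_\lambda|\le C(\|\mathbf x\|)\sup_{S_\mu\cap S_\lambda\ne\emptyset}|x_\mu|\,2^{-\gamma(|\lambda|-|\mu|)} \tag{6.2}
$$
for all indices $\lambda$ other than those of the scaling functions, with $C(\cdot)$ nondecreasing. If $\mathbf x$ has $N$ nonzero entries, all of level at most $L$, then any $N'$ entries of $\hat{\mathbf G}(\mathbf x)$ of level at most $L$ can be computed in $O((L+1)^C(N+N'))$ operations.

(D) The data satisfy $\mathbf f\in\mathcal A^s$ for some $0<s<\bar s$. The entries of $\mathbf f$ have unit cost, and $\|\mathbf f\|$ is known up to a factor of two. A routine **RHS**$[\eta]$ returns a restriction of $\mathbf f$ with error at most $\eta$, with support size and cost $\lesssim1+(\|\mathbf f\|_{\mathcal A^s}/\eta)^{1/s}$.

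The last sentence of (L) is the shift theorem mentioned earlier. By interpolation, $\mathbf A^{-1}$ is then bounded on $\mathcal A^{s'}$ for all $0<s'\le\bar s$. The linear solver of [10], with binning in place of sorting (see also [11, section 5]), therefore has the following properties for any right-hand side $\mathbf h\in\mathcal A^{s'}$ that is accessible as in (D).

**LIN** $[\eta,\mathbf h]\to\mathbf x$ *satisfies*
$$
\|\mathbf x-\mathbf A^{-1}\mathbf h\|\le\eta,\quad \|\mathbf x\|_{\mathcal A^{s'}}\lesssim\|\mathbf h\|_{\mathcal A^{s'}},\quad \#\operatorname{supp}\mathbf x+\text{cost}\lesssim1+(\|\mathbf h\|_{\mathcal A^{s'}}/\eta)^{1/s'}. \tag{6.3}
$$
A finitely supported $\mathbf h$ is accessible in this way once it has been sorted.

The summands in (N) satisfy Assumptions 1 and 2 of [11]. Hence [11, Theorems 7.3 and 7.4], proved in [12], give for $0<s'\le\bar s$
$$
\|\hat{\mathbf G}(\mathbf x)\|_{\mathcal A^{s'}_{\rm tree}}\lesssim1+\|\mathbf x\|_{\mathcal A^{s'}_{\rm tree}} . \tag{6.4}
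$$
For finitely supported $\mathbf x$ they also provide a tree $\mathcal T$ with
$$
\|\hat{\mathbf G}(\mathbf x)-\hat{\mathbf G}(\mathbf x)|_{\mathcal T}\|\le\eta,\qquad \#\mathcal T\lesssim N_\eta:=1+(\|\mathbf x\|_{\mathcal A^{s'}_{\rm tree}}/\eta)^{1/s'}, \tag{6.5}
$$
which is found in $O(N_\eta+\#\mathcal T(\mathbf x))$ operations. The constants depend on a bound for $\|\mathbf x\|$.

The weight $\mathbf D^{-1}$ turns unconstrained sparsity into tree sparsity:
$$
\|\mathbf D^{-1}\mathbf v\|_{\mathcal A^{s'}_{\rm tree}}\lesssim\|\mathbf v\|_{\mathcal A^{s'}} . \tag{6.6}
$$
To see this, let $N\ge1$ and keep on each level $l$ the $\lfloor N/(2(l+1)^3)\rfloor$ largest entries, together with their ancestors. This tree has at most $N$ nodes. The squared error is at most a constant times
$$
N^{-2s'}\|\mathbf v\|_{\mathcal A^{s'}}^2\sum_{l\ge0}2^{-2\theta l}(l+1)^{6s'},
$$
which proves (6.6).

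Since $\mathbf A$ is bounded on $\mathcal A^s$, it follows from (6.4) and (6.6) that $\mathbf f\in\mathcal A^s$ as soon as one solution of (6.1) belongs to $\mathcal A^s$.

**6.2. A global reduction.** Let $C_A\ge1$ bound $\|\mathbf A\|$ and $\|\mathbf A^{-1}\|$. Put $\rho:=C_AR$ and $R':=2C_A\rho+2$. Since $\|(\mathbf I-\mathbf P_J)\mathbf D^{-1}\|\le2^{-\theta J}$, we can fix $J$ so that
$$
\mathbf w\mapsto\mathbf A^{-1}(\mathbf I-\mathbf P_J)\mathbf G(\mathbf u_0+\mathbf w)
$$
is bounded by $1$ and has Lipschitz constant at most $1/2$ on $\mathcal B(\mathbf 0,R')$.

For $\xi$ in the range of $\mathbf P_J$ with $|\xi|\le2\rho$, the map
$$
T_\xi(\mathbf w):=\mathbf A^{-1}\big(\xi-(\mathbf I-\mathbf P_J)\mathbf G(\mathbf u_0+\mathbf w)\big)
$$
is then a contraction from $\mathcal B(\mathbf 0,R')$ into $\mathcal B(\mathbf 0,R'-1)$. Its fixed point $\mathbf w(\xi)$ is analytic for $|\xi|<2\rho$. The residual of $\mathbf u_0+\mathbf w(\xi)$ in (6.1) is
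$$
\Phi(\xi):=\xi+\mathbf P_J\mathbf G(\mathbf u_0+\mathbf w(\xi)).
$$
Conversely, if $\mathbf u_0+\mathbf w\in\mathcal S$, then $\mathbf w=\mathbf w(\xi)$ for $\xi=\mathbf P_J\mathbf A\mathbf w$, and $|\xi|\le\rho$. Therefore
$$
\mathcal S=\mathbf u_0+\{\mathbf w(\xi):\ |\xi|\le\rho,\ \Phi(\xi)=0,\ \|\mathbf w(\xi)\|\le R\}. \tag{6.7}
$$

**6.3. The cost of a sample.** Throughout this subsection $\eta=2^{-j}$.

LEMMA 6.1. *There is a routine **NL**$[\eta,\mathbf v]\to\mathbf g$ with the following properties, uniformly for finitely supported $\mathbf v$ in a bounded subset of $\ell_2$. Put $N:=((1+\|\mathbf v\|_{\mathcal A^{\bar s}})/\eta)^{1/\bar s}$. Then $\|\mathbf g-\mathbf G(\mathbf v)\|\lesssim\eta$ and $\#\operatorname{supp}\mathbf g\lesssim N$, and the cost is at most $j^C(N+\#\operatorname{supp}\mathbf v)$. Moreover, for every $\omega>0$,*
$$
\|\mathbf g\|_{\mathcal A^{\bar s}}\le\omega\|\mathbf v\|_{\mathcal A^{\bar s}}+C_\omega . \tag{6.8}
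$$

*Proof.* Let $L:=\lceil j/\theta\rceil$ and $\mathbf x:=\mathbf D^{-1}\mathbf P_L\mathbf v$. Find $\mathcal T$ as in (6.5), and return
$$
\mathbf g:=\mathbf D^{-1}\mathbf P_L(\hat{\mathbf G}(\mathbf x)|_{\mathcal T}).
$$
Each of the two truncations at level $L$ causes an error $\lesssim2^{-\theta L}\le\eta$. The bounds on support and cost follow from (6.5), (6.6), (N), and $\#\mathcal T(\mathbf x)\le(L+1)\#\operatorname{supp}\mathbf v$.

Splitting $\mathbf g$ at an arbitrary level $l$ and using (6.4) and (6.6), we find
$$
\|\mathbf g\|_{\mathcal A^{\bar s}}\lesssim2^{ld\bar s}\|\mathbf g\|+2^{-\theta l}\|\hat{\mathbf G}(\mathbf x)\|_{\mathcal A^{\bar s}}\lesssim2^{ld\bar s}+2^{-\theta l}\|\mathbf v\|_{\mathcal A^{\bar s}} .
$$
A sufficiently large $l$ gives (6.8). ∎

PROPOSITION 6.2. *There is an exponent $b<1/s$ such that, for large $j$ and uniformly in $|\xi|\le\rho$, the values $\mathbf w(\xi)$ and $\Phi(\xi)$ can be computed with error $O(2^{-j})$ in at most $j^C2^{bj}$ operations.*

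*Proof.* We first approximate $\mathbf u_0$ in the weaker norm. Let $l:=\lfloor j/(d\bar s)\rfloor$. Let $\mathbf f_\eta$ be the restriction of $\mathbf f$ to the union of $\{|\lambda|\le l\}$ and the support of **RHS**$[2^{\theta l}\eta]$. Then $\|\mathbf D^{-1}(\mathbf f-\mathbf f_\eta)\|\le\eta$. The support size and cost of $\mathbf f_\eta$ are $O(\eta^{-a})$, where
$$
a:=\max\Big\{\frac1{\bar s},\ \frac1s\Big(1-\frac{\theta}{d\bar s}\Big)\Big\}<\frac1s .
$$
We have $\sigma_N(\mathbf f_\eta)\le\sigma_N(\mathbf f)$, and $\sigma_N(\mathbf f_\eta)=0$ once $N$ reaches the support size. Hence $\|\mathbf f_\eta\|_{\mathcal A^{\bar s}}\lesssim X:=\eta^{-a(\bar s-s)}$. Note that
$$
(X/\eta)^{1/\bar s}=\eta^{-b},\qquad b:=\Big(1-\frac s{\bar s}\Big)a+\frac s{\bar s}\cdot\frac1s\in\Big(a,\frac1s\Big).
$$
Put $\mathbf x_\eta:=\mathbf{LIN}[\eta,\mathbf f_\eta]$. By (L) and (6.3),
$$
\|\mathbf D^{-1}(\mathbf x_\eta-\mathbf u_0)\|\lesssim\eta,\qquad\|\mathbf x_\eta\|\lesssim1,\qquad\|\mathbf x_\eta\|_{\mathcal A^{\bar s}}\lesssim X,
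$$
and the support size and cost of $\mathbf x_\eta$ are $O(\eta^{-b})$.

Starting from $\mathbf w^0=\mathbf 0$, now compute for $k=0,\dots,j$
$$
\mathbf g^k:=\mathbf{NL}[\eta,\mathbf x_\eta+\mathbf w^k],\qquad \mathbf w^{k+1}:=\mathbf{LIN}[\eta,\ \xi-(\mathbf I-\mathbf P_J)\mathbf g^k].
$$
Suppose that $\|\mathbf w^k\|\le R'$. By (N) and Lemma 6.1, $\|\mathbf g^k-\mathbf G(\mathbf u_0+\mathbf w^k)\|\lesssim\eta$, and so $\|\mathbf w^{k+1}-T_\xi(\mathbf w^k)\|\lesssim\eta$. For large $j$ all iterates therefore stay in $\mathcal B(\mathbf 0,R')$, and
$$
\|\mathbf w^j-\mathbf w(\xi)\|\le2^{-j}R'+C\eta .
$$
Thus $\mathbf w^j$ and $\xi+\mathbf P_J\mathbf g^j$ are samples of the required accuracy.

Finally, (6.3) and (6.8) with a sufficiently small $\omega$ give
$$
\|\mathbf w^{k+1}\|_{\mathcal A^{\bar s}}\le\tfrac12\|\mathbf w^k\|_{\mathcal A^{\bar s}}+CX .
$$
Hence all $\mathbf w^k$ and $\mathbf g^k$ have $\mathcal A^{\bar s}$-norm $O(X)$ and support size $O(\eta^{-b})$. Each of the $j+1$ steps, sorting included, costs at most $j^C\eta^{-b}$. ∎

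**6.4. The main estimate.** The following scheme, defined for $0<\epsilon\le1/2$, does not use the value of $s$.

**SOLVESET**$_{\rm SL}\,[\epsilon]\to\mathcal S(\epsilon)$

(i) Compute $\bar{\mathbf u}_0:=\mathbf{LIN}[\epsilon/2,\mathbf f]$.

(ii) Put $\ell:=\log_2(1/\epsilon)$ and $j:=\lceil\ell+\sqrt\ell\,\rceil$. Apply Corollary 4.3 at stage $j$ to $\mathbf w$ and $\Phi$, with the samples of Proposition 6.2. Let $\Sigma_j$ be the result.

(iii) Return $\mathcal S(\epsilon):=\bar{\mathbf u}_0+\Sigma_j$, storing $\bar{\mathbf u}_0$ once.

THEOREM 6.3. *Assume* (L), (N), *and* (D). *There are $\epsilon_0>0$, $b'<1/s$, and $C'$ such that, for all $\epsilon\le\epsilon_0$,*
$$
d_H(\mathcal S(\epsilon),\mathcal S)\le\epsilon,
$$
*while the number of operations and the number of stored coefficients are at most*
$$
C_{\rm lin}\|\mathbf f\|_{\mathcal A^s}^{1/s}\,\epsilon^{-1/s}+C'\epsilon^{-b'} . \tag{6.9}
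$$
*Here $C_{\rm lin}$ is the constant of the linear solver in* (6.3). *It depends neither on $\mathbf G$ nor on $R$.*

*Proof.* By (6.7), Corollary 4.3, and Proposition 6.2, the error for small $\epsilon$ is at most
$$
\epsilon/2+j^C2^{-j}\le\epsilon/2+j^C2^{-\sqrt\ell}\epsilon\le\epsilon .
$$
Step (i) accounts for the first term of (6.9). Step (ii) costs at most $j^C2^{bj}$, which is $O(\epsilon^{-b'})$ for every $b'\in(b,1/s)$. ∎

**6.5. Examples.** Let $d\ge2$. On $\mathbb T^d$ we consider the systems
$$
-\Delta u+g(u)+\operatorname{div}h(u)=f, \tag{6.10}
$$
where $g$ and $h$ are polynomial maps that vanish at $0$ and satisfy
$$
(d-2)\deg g<d+2,\qquad(d-2)\deg h<d .
$$
No sign condition is imposed. For $d=2,3$ we also consider the Navier–Stokes equations
$$
-\nu\Delta u+\operatorname{div}(u\otimes u)+\nabla p=f,\qquad\operatorname{div}u=0, \tag{6.11}
$$
with $(u,p)\in H^1\times L_2$, where $u$, $p$, and $f$ have mean zero.

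COROLLARY 6.4. *Given $\bar s>0$, use periodized biorthogonal spline wavelets* [13] *whose primal and dual smoothness and order are sufficiently high. Then Theorem 6.3 applies to* (6.10) *and* (6.11) *for all data satisfying* (D). *In particular, for every $\nu>0$ and every such force, however large, the set of all solutions of* (6.11) *is computed to within $\epsilon$ in $O(\epsilon^{-1/s})$ operations for all sufficiently small $\epsilon$.*

*Proof.* We begin with (L). For (6.10) take $A=1-\Delta$ and replace $g(u)$ with $g(u)-u$. For (6.11) take
$$
A(u,p)=\Big(-\nu\Delta u+\nabla p+\int u,\ \ -\operatorname{div}u+\int p\Big).
$$
Integrating the equations shows that the two added terms enforce the mean value conditions.

In both cases $A$ and $A^{-1}$ are Fourier multipliers with classical symbols, whose orders match the normalization of the bases. For any prescribed $M$ and wavelets of high enough order, the standard decay estimates [8] bound the entries of $\mathbf A$ and $\mathbf A^{-1}$ by
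$$
C\,2^{-M||\lambda|-|\mu||}\big(1+2^{\min\{|\lambda|,|\mu|\}}\operatorname{dist}(S_\lambda,S_\mu)\big)^{-M}.
$$
For large $M$ this gives the compressibility of $\mathbf A$ [9] and, by Schur's test, the weighted bound in (L). It also bounds the columns of $\mathbf A^{-1}$ uniformly in $\ell_\tau$ for $d/M<\tau\le1$. So $\mathbf A^{-1}$ is bounded on $\ell_\tau$ and, by interpolation with $\ell_2$, on $\mathcal A^{\bar s}$.

We turn to (N). For small $\theta$, the functions $\hat\psi_\mu:=2^{\theta|\mu|}\psi_\mu$, with $\psi_\mu$ normalized in $H^1$, form a Riesz basis of $H^{1-\theta}$. Writing $v=\sum x_\mu\hat\psi_\mu$, the map $\hat{\mathbf G}$ is a linear combination of maps
$$
\mathbf H(\mathbf x)_\lambda=\int v_{i_1}\cdots v_{i_m}\,\partial^\alpha\hat\psi_\lambda,\qquad m\ge1,\quad k:=|\alpha|\le1 .
$$
Put $e:=d/2-1+\theta>0$. The degree conditions ensure that $(m+1)e+k<d$ for small $\theta$.

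The associated multilinear form is bounded on $H^{1-\theta}$. For $k=0$ this follows from Hölder's inequality and $H^{1-\theta}\subset L_{m+1}$. For $k=1$ and small $\theta$, the fractional Leibniz rule and the embedding $H^{1-\theta}\subset H^{\theta}_{2m}$ place the product in $H^\theta$. Thus $\mathbf H$ is analytic and Lipschitz on bounded sets.

To verify (6.2) we follow [12]. Let the wavelets be of class $C^r$ with $r$ vanishing moments, and put $\gamma:=r+d-e-k$, so that $\gamma>r+me$. Fix $\lambda$, and let $y:=\sup|x_\mu|2^{\gamma|\mu|}$, the supremum being taken over $S_\mu\cap S_\lambda\neq\emptyset$. For $|\beta|\le r$ and bounded $\|\mathbf x\|$,
$$
\|\partial^\beta v\|_{L_\infty(S_\lambda)}\lesssim\sum_{l\ge0}\min\{1,y2^{-\gamma l}\}\,2^{(e+|\beta|)l}\lesssim\min\{y,y^{(e+|\beta|)/\gamma}\}.
$$
By Leibniz's rule, the derivatives of order $r$ of the product are bounded on $S_\lambda$ by a constant times $\min\{y^m,y^{(me+r)/\gamma}\}\le y$. The vanishing moments now give
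$$
|\mathbf H(\mathbf x)_\lambda|\lesssim y\,2^{-r|\lambda|}\|\partial^\alpha\hat\psi_\lambda\|_{L_1}\lesssim y\,2^{-\gamma|\lambda|}.
$$
This is (6.2), and $\gamma>d\bar s+d/2$ for large $r$.

Any $N+N'$ wavelets of level at most $L$ are piecewise polynomial on a common dyadic partition with $O((L+1)(N+N'))$ cells. On each cell only $O(L+1)$ of them are nonzero. Exact integration therefore meets the work bound in (N).

Finally, testing (6.11) with $u$ gives $\nu\|\nabla u\|_{L_2}\lesssim\|f\|_{H^{-1}}$, and the equation then bounds $p$. So $R$ can be chosen in advance such that $\mathcal S$ contains all solutions. ∎

*Remark* 6.5. On domains with a boundary, and for wavelets that characterize the relevant Besov spaces, boundedness of $\mathbf A^{-1}$ on $\ell_\tau$ is the shift from $B^{sd-1}_\tau(L_\tau)$ to $B^{sd+1}_\tau(L_\tau)$, where $1/\tau=s+1/2$. For the Dirichlet Laplacian, such results are available on smooth domains [15] and, for $s<1/(2d-2)$, on Lipschitz domains [18].

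## 7. Limits of the results.

We show that the threshold $\epsilon_0$ and the assumption of analyticity are both unavoidable. On $\mathbb T^2$, with the wavelets of Corollary 6.4, consider
$$
-\Delta u_1=0,\qquad-\Delta u_2+g(u_1)-u_3^2=f_2,\qquad-\Delta u_3+u_3=f_3 . \tag{7.1}
$$
For a polynomial $g$ with $g(0)=0$, this is a system of the form (6.10). The first equation says that $u_1$ is a constant $a$. If $f_2$ has mean zero, the second equation is solvable precisely when
$$
g(a)=\|u_3\|_{L_2}^2 . \tag{7.2}
$$

Fix $f_2$ of mean zero with $\|\mathbf f_2\|=1$ and $\sigma_N(\mathbf f_2)\sim(N+1)^{-s}$. Let $\mathcal D$ be the set of data for which the nonzero entries of $\mathbf f_3$, if any, can be ordered so that $|t_1|\le1/2$ and $|t_{k+1}|\le|t_k|/2$. This set is bounded in $\mathcal A^s$. Fix $R$ so large that, for data in $\mathcal D$, the set $\mathcal S$ is nonempty whenever (7.2) has a solution $a\in[0,1]$.

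Let **RHS**$[\eta]$ return a fixed shortest restriction of $\mathbf f_2$ with error at most $\eta/2$, together with the entries of $\mathbf f_3$ that exceed $\eta/4$ in modulus. This complies with (D).

We admit all deterministic algorithms that access $\mathbf f_3$ through this routine and through single entries. They may know $g$ and $f_2$ completely. Each entry that is read or returned counts as one operation.

THEOREM 7.1. *For problem* (7.1) *the following statements hold.*

(i) *Let $g(a)=-a^2$ and $\epsilon>0$. No algorithm terminates with Hausdorff error at most $\epsilon$ for all data in $\mathcal D$.*

(ii) *Let $g(a)=a^\kappa$ with $\kappa$ odd. An algorithm that attains error at most $\epsilon$ for all data in $\mathcal D$ needs at least $c\,\epsilon^{-\kappa/(2s+1)}$ operations when $f_3=0$.*

(iii) *There is a function $g\in C^\infty(\mathbb R)$, with bounded derivatives, that has the following property. For every algorithm there are data in $\mathcal D$ and a sequence $\epsilon_k\to0$ such that, for each $k$, the run with target accuracy $\epsilon_k$ has error greater than $\epsilon_k$ or takes more than $\epsilon_k^{-k}$ operations.*

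*Proof.* Because of the entries of $\mathbf f_2$, a run of at most $N$ operations can use only tolerances $\eta\ge4c_0N^{-s}$, where $c_0\in(0,1/2]$ is fixed. Such a run is unaffected if we insert into $\mathbf f_3$, at positions that it has not read, new entries of modulus at most $c_0N^{-s}$.

Let $\zeta_\lambda$ solve the third equation in (7.1) when $\mathbf f_3$ is the unit vector at $\lambda$. Then
$$
1=\int\zeta_\lambda(1-\Delta)\psi_\lambda\lesssim2^{|\lambda|}\|\zeta_\lambda\|_{L_2}.
$$
Outside any $2N$ indices we can thus find $\lambda$ with $\|\zeta_\lambda\|^2_{L_2}\gtrsim1/N$. For one of the two signs of $t$,
$$
\|u_3+t\zeta_\lambda\|^2_{L_2}\ge\|u_3\|^2_{L_2}+t^2\|\zeta_\lambda\|^2_{L_2}.
$$
The intermediate value theorem now gives:

(H) *One new entry of modulus at most $c_0N^{-s}$, placed outside any $2N$ prescribed positions, can increase $\|u_3\|^2_{L_2}$ by any given amount in $(0,cN^{-2s-1}]$.*

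For (i) and (ii), let the run with $f_3=0$ take $N$ operations, and apply (H) outside the positions it reads. The output does not change. In (i), the solution set changes from nonempty to empty, so the output is wrong for one of the two data. In (ii), the constant $a$ moves from $0$ to $(cN^{-2s-1})^{1/\kappa}$. This must be $O(\epsilon)$, which is the assertion.

For (iii), choose a smooth function $g'\ge0$, equal to $1$ outside a bounded interval, whose zero set is the ternary Cantor set $\mathcal K$. Let $g$ be its primitive with $g(0)=0$. Then $g$ is strictly increasing, so (7.2) determines $a$. Since $\mathcal K$ has no isolated points, all derivatives of $g$ vanish on $\mathcal K$. Let $c_1$ be the $\ell_2$-norm of the coefficients of the constant function $1$.

We build $\mathbf f_3$ in steps, starting from $\mathbf f_3=\mathbf 0$ and $a=0$. Before step $k$, the vector $\mathbf f_3$ is finitely supported, $a$ has a finite ternary expansion with digits $0$ and $2$, and a finite set of positions containing $\operatorname{supp}\mathbf f_3$ has been reserved.

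Choose a large integer $m$, exceeding its predecessor by at least two. Put $\epsilon_k:=c_13^{-m}/4$ and $N:=\lceil\epsilon_k^{-k}\rceil$. Run the algorithm with target accuracy $\epsilon_k$ for at most $N$ operations, and reserve the positions it reads.

Let $a':=a+2\cdot3^{-m}$. As $m\to\infty$, the difference $g(a')-g(a)$ decays faster than every power of $3^{-m}$. So, if $m$ was chosen large enough, (H) allows us to move $a$ to $a'$ by one entry at an unreserved position. For large $m$ this entry also keeps the data in $\mathcal D$ and affects neither this run nor the earlier ones.

If the run has terminated with a nonempty output, select a point of that output. Its first component has distance at least $c_13^{-m}$ from one of the constants $a$ and $a'$. Insert or omit the new entry so as to realize that constant. In all other cases, omit it. Reserve the position of any inserted entry.

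The later steps change $a$ by at most $3^{-m-1}$ in total, and (7.2) passes to the limit. For the limiting data, the $k$th run therefore exceeds $N$ operations, or returns the empty set although $\mathcal S\neq\emptyset$, or has error at least $\frac23c_13^{-m}>\epsilon_k$. ∎

The proof of (i) shows that no valid stopping test can ever succeed for $f_3=0$. Part (ii) shows that a guaranteed accuracy, where it is attainable, can cost an arbitrarily high power of $1/\epsilon$. Theorem 6.3 nevertheless solves both problems, for each fixed datum and all sufficiently small $\epsilon$, in $O(\epsilon^{-1/s})$ operations. For the analytic problems treated here, dropping well-posedness thus forfeits the error certificate but leaves the asymptotic rate intact.
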